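# A Short Convergence Proof for Gradient Learning with Bounded Weights in a Pi-Sigma Network Based on a First-Order Takagi-Sugeno System

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper gives a short proof of the convergence theorem of Liu, Yang, Yang and Wu for a Pi-Sigma network with Gaussian membership functions. If the weights stay bounded and the learning rate is below their explicit threshold, then the error is nonincreasing and its gradient tends to zero. The proof rests on one second-derivative estimate along a line, and it allows a larger threshold. The limiting error is nonnegative; an example shows that the strict positivity printed in the original statement is false.

**Keywords** Takagi-Sugeno system; Pi-Sigma network; gradient method; convergence.

**MR(2020) Subject Classification** 68T07; 93C42; 65K05

## 1. Introduction

A Takagi-Sugeno (T-S) system [1] blends simple local models by means of fuzzy rules. When the local models are affine, the system can be written as a network of sums and products, of the Pi-Sigma type [2], and trained by gradient descent.

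Wu et al. [3] studied a neuro-fuzzy algorithm that trains the reciprocals of the Gaussian widths. Liu, Yang, Yang and Wu [4] treated first-order systems in this way. For bounded weights and an explicit range of learning rates, their theorem asserts that the error is monotone and its gradient tends to zero. Their proof expands the error increment into differences of products and of exponentials, and estimates the resulting terms over several pages. Later papers report convergence of the weights [5] and results for a conjugate gradient method on zero-order systems [6].

In this paper, the expansions of [4] are replaced by differentiating a single rule twice along a line. No formula for the gradient of the error has to be written out. The passage from a second-derivative bound to descent is classical [7, Section 1.2.3], and explicit Hessian bounds have been used for other shallow networks [8, 9]. By compactness, that argument immediately gives some admissible learning rate on a bounded convex set. It does not by itself give the threshold of [4], nor does it cover the first iteration, where the hypothesis of [4] places no bound on the starting point. The contribution here is a short estimate that settles both points.

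Section 2 recalls the model and Section 3 the algorithm. The theorem is stated in Section 4 and proved, by elementary calculus, in Section 5. Section 6 concludes.

## 2. The inference system and its network

### 2.1. First-order Takagi-Sugeno system

The system has an input $\mathbf x=(x_1,\dots,x_m)^T$ and $n$ rules. With $\tilde{\mathbf x}=(1,x_1,\dots,x_m)^T$ and $\mathbf p_i\in\mathbb R^{m+1}$, rule $i$ reads

$$\text{if } x_l \text{ is } A_{li} \text{ for } l=1,\dots,m,\ \text{ then } y_i=\mathbf p_i\cdot\tilde{\mathbf x}.$$

The membership functions are $A_{li}(x_l)=\exp\big(-(x_l-a_{li})^2b_{li}^2\big)$. Their centers form the vector $\mathbf a_i=(a_{1i},\dots,a_{mi})^T$, and their reciprocal widths form $\mathbf b_i=(b_{1i},\dots,b_{mi})^T$.

### 2.2. Pi-Sigma network

Product nodes weight each $y_i$ by its memberships, and a summing node returns

$$y=\sum_{i=1}^n(\mathbf p_i\cdot\tilde{\mathbf x})\prod_{l=1}^mA_{li}(x_l).\tag{1}$$

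As in [4], the output is not normalized.

## 3. Gradient-based learning algorithm

All norms are Euclidean.

**Definition 3.1** For $\mathbf u,\mathbf w\in\mathbb R^m$, put $\mathbf u\odot\mathbf w=(u_1w_1,\dots,u_mw_m)^T$.

This product is bilinear, and $\|\mathbf u\odot\mathbf w\|\le\|\mathbf u\|\|\mathbf w\|$.

Let $\{\mathbf x^j,O^j\}_{j=1}^J\subset\mathbb R^m\times\mathbb R$ be the samples, and let the vector $\mathbf W$ list all the $\mathbf p_i,\mathbf a_i,\mathbf b_i$. By (1), the contribution of rule $i$ to the output on sample $j$ is

$$f_{ij}=y_{ij}\exp\big(-\|(\mathbf x^j-\mathbf a_i)\odot\mathbf b_i\|^2\big),\qquad y_{ij}=\mathbf p_i\cdot\tilde{\mathbf x}^j.$$

The residuals and the error function are

$$r_j=\sum_{i=1}^nf_{ij}-O^j,\qquad E(\mathbf W)=\frac12\sum_{j=1}^Jr_j^2.\tag{2}$$

Given $\mathbf W^0$ and a constant learning rate $\eta>0$, the algorithm of [4] is

$$\mathbf W^{k+1}=\mathbf W^k-\eta\nabla E(\mathbf W^k),\qquad k=0,1,2,\dots\tag{3}$$

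## 4. Convergence theorem

The hypothesis is that of [4].

**(A)** For some $C_0>0$, the norms $\|\mathbf p_i^k\|$, $\|\mathbf a_i^k\|$, $\|\mathbf b_i^k\|$ are at most $C_0$ whenever $1\le i\le n$ and $k\ge1$.

We use the constants

$$M=\max_j\{\|\tilde{\mathbf x}^j\|,|O^j|\},\qquad C=(C_0+M)\max\{1,C_0\},$$

$$R=(nC_0+1)C,\qquad L=J(3nC^4+4RC^3).$$

Here $C$ is the constant $C_1$ of [4]. The threshold in [4] is $1/C_5$, where $C_5=C_2+C_3+C_4$. The value of the positive constant $C_2$ is not needed, and

$$C_3=JR\max\{\tfrac12,4C_0^2C^2,4C^4\},\qquad C_4=4nJC^2\max\{C_0^2C^2,C^2,1\}.$$

Since $C\ge M\ge1$, we have $C_5>4JRC^4+4nJC^4>L$.

**Theorem** *Let $\{\mathbf W^k\}$ be generated by (3) from an arbitrary $\mathbf W^0$, and assume (A). If $0<\eta<1/L$, and in particular if $0<\eta<1/C_5$, then*

(i) *$E(\mathbf W^{k+1})\le E(\mathbf W^k)$ for all $k\ge0$, and $E(\mathbf W^k)$ tends to a limit $E^*\ge0$;*

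(ii) *$\nabla E(\mathbf W^k)\to0$ as $k\to\infty$.*

**Remark 4.1** Two details of the statement in [4] need comment. Take $m=n=J=1$, $\mathbf x^1=0$, $O^1=0$, $\mathbf a_1^0=\mathbf b_1^0=0$ and $\mathbf p_1^0=(C_0,0)^T$. Then $\mathbf a_1^k=\mathbf b_1^k=0$ and $\mathbf p_1^k=(1-\eta)^k\mathbf p_1^0$, so (A) holds for $0<\eta\le2$.

First, $E(\mathbf W^k)\to0$ for every $0<\eta<2$. The inequality $E^*>0$ printed in [4] must therefore be corrected to $E^*\ge0$.

Second, the inputs in the definition of $M$ must include the leading coordinate $1$, as they do in [4, Eq. (6)] and in the estimates of that paper. Otherwise this example has $M=0$, and $C_5\to0$ as $C_0\to0$. This would admit $\eta=2$, for which (ii) fails.

## 5. Proof of the convergence theorem

We prove a descent inequality in the course of (i), and then sum it to obtain (ii).

**Proof of Statement (i)** Note that $C_0M\le C-1$. Indeed, $C-1-C_0M$ equals $C_0^2-1$ if $C_0\ge1$, and $(M-1)(1-C_0)$ if $C_0\le1$. Put $\mathbf v_{ij}=(\mathbf x^j-\mathbf a_i,\mathbf b_i)\in\mathbb R^{2m}$ and

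$$K=\big\{\mathbf W:\ |y_{ij}|\le C_0M+\tfrac14,\ \ \|\mathbf v_{ij}\|\le2C\ \text{ for all } i,j\big\}.$$

This set is convex, because $y_{ij}$ and $\mathbf v_{ij}$ are affine in $\mathbf W$. By (A), every $\mathbf W^k$ with $k\ge1$ satisfies

$$|y_{ij}|\le C_0M,\qquad\|\mathbf v_{ij}\|\le\sqrt2\,C\le\tfrac32C,\qquad|r_j|\le R,\tag{4}$$

and so lies in $K$.

*The estimate along a line.* Let primes denote derivatives in $t$ along a line $\mathbf W+t\mathbf d$. Fix $i,j$, drop these indices, and write

$$f=yh,\qquad h=e^{-\|\mathbf z\|^2},\qquad\mathbf z=(\mathbf x-\mathbf a)\odot\mathbf b.$$

We have $\mathbf z'=-\mathbf a'\odot\mathbf b+(\mathbf x-\mathbf a)\odot\mathbf b'$ and $\mathbf z''=-2\mathbf a'\odot\mathbf b'$, so $\|\mathbf z'\|\le\|\mathbf v\|\|\mathbf v'\|$ and $\|\mathbf z''\|\le\|\mathbf v'\|^2$. Also,

$$h'=-2h\,\mathbf z\cdot\mathbf z',\qquad h''=\big[4h(\mathbf z\cdot\mathbf z')^2-2h\|\mathbf z'\|^2\big]-2h\,\mathbf z\cdot\mathbf z''.$$

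Since $e^{u^2}\ge\max\{1,2u,2u^2\}$, each of $h$, $2h\|\mathbf z\|$, $2h\|\mathbf z\|^2$ is at most $1$. In particular, the bracket is a difference of two numbers in $[0,2\|\mathbf z'\|^2]$. From $f'=y'h+yh'$ and $f''=2y'h'+yh''$ we obtain, at every point,

$$|f'|\le M\|\mathbf p'\|+|y|\,\|\mathbf v\|\|\mathbf v'\|,\tag{5}$$

$$|f''|\le2M\|\mathbf p'\|\|\mathbf v\|\|\mathbf v'\|+|y|\,(2\|\mathbf v\|^2+1)\|\mathbf v'\|^2.\tag{6}$$

Let $s_i=\|(\mathbf p_i',\mathbf a_i',\mathbf b_i')\|$, so that $\sum_is_i^2=\|\mathbf d\|^2$. At points of $K$ we have $|y|\le C-\frac34$ and $\|\mathbf v\|\le2C$. As $1\le M\le C$, (5) and (6) give

$$|f_{ij}'|\le\big[C+2C(C-\tfrac34)\big]s_i\le2C^2s_i,\qquad|f_{ij}''|\le\big[4C^2+(C-\tfrac34)(8C^2+1)\big]s_i^2\le8C^3s_i^2.$$

Sum over $i$, using $(\sum_is_i)^2\le n\|\mathbf d\|^2$. Since $|r_j|\le R+n/4$ on $K$, it follows that

$$E''=\sum_{j=1}^J\big((r_j')^2+r_jr_j''\big)\le J\Big(4nC^4+8C^3\big(R+\tfrac n4\big)\Big)\|\mathbf d\|^2\le2L\|\mathbf d\|^2\quad\text{on }K.\tag{7}$$

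*Descent.* If $\mathbf W^k\in K$, then the segment from $\mathbf W^k$ to $\mathbf W^{k+1}$ lies in $K$. Taylor's formula and (7), with $\mathbf d=-\eta\nabla E(\mathbf W^k)$, yield

$$E(\mathbf W^{k+1})\le E(\mathbf W^k)-\beta\|\nabla E(\mathbf W^k)\|^2,\qquad\beta=\eta(1-L\eta)>0.\tag{8}$$

This covers every $k\ge1$.

*The first iteration.* Suppose that $E(\mathbf W^0)<E(\mathbf W^1)$. We show that $\mathbf W^0\in K$, which contradicts (8). Evaluate $r_j$, $y_{ij}$, $\mathbf v_{ij}$ and all gradients at $\mathbf W^0$. By (4), $E(\mathbf W^0)<E(\mathbf W^1)\le JR^2/2$, so

$$\eta\sum_j|r_j|\le\eta\sqrt{2JE(\mathbf W^0)}\le\eta JR\le\frac1{4C^3}.$$

The first iteration changes the weights of rule $i$ by $-\eta\sum_jr_j\nabla f_{ij}$. By (5), the gradient of $f_{ij}$ in $\mathbf p_i$ has norm at most $M$, and its gradient in $(\mathbf a_i,\mathbf b_i)$ has norm at most $|y_{ij}|\|\mathbf v_{ij}\|$. Put $\rho=\max_{i,j}\|\mathbf v_{ij}\|$. Comparison with the bounds (4) at $\mathbf W^1$ gives, in turn,

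$$|y_{ij}|\le C_0M+\frac{M^2}{4C^3}\le C_0M+\frac14\le C,\qquad\rho\le\frac32C+\frac{C\rho}{4C^3}\le\frac32C+\frac\rho4.$$

Hence $\rho\le2C$ and $\mathbf W^0\in K$, as required.

Thus $\{E(\mathbf W^k)\}_{k\ge0}$ is nonincreasing. Being nonnegative, it has a limit $E^*\ge0$. $\square$

**Proof of Statement (ii)** Summing (8) over $k\ge1$ gives

$$\beta\sum_{k=1}^\infty\|\nabla E(\mathbf W^k)\|^2\le E(\mathbf W^1)<\infty,$$

so $\nabla E(\mathbf W^k)\to0$. $\square$

**Remark 5.1** The introduction of [4] also announces convergence of the weights, although its theorem does not include this. It follows from (8) and a result of Absil, Mahony and Andrews [10], which states the following. Let $\phi$ be real analytic on $\mathbb R^N$ and let $\sigma>0$. Suppose that, for all $k$,

$$\phi(u_k)-\phi(u_{k+1})\ge\sigma\|\nabla\phi(u_k)\|\|u_{k+1}-u_k\|,$$

and that $\phi(u_{k+1})=\phi(u_k)$ implies $u_{k+1}=u_k$. Then either $\|u_k\|\to\infty$ or $\{u_k\}$ converges.

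Under the hypotheses of the Theorem, (3) and (8) verify both conditions for the analytic function $E$ and the sequence $\{\mathbf W^k\}_{k\ge1}$, with $\sigma=1-L\eta$. By (A) and (ii), $\mathbf W^k$ therefore converges to a stationary point of $E$.

## 6. Conclusion

The convergence theorem of [4], with the necessary correction $E^*\ge0$, follows from the single estimate (7). Under the original boundedness assumption, the error is nonincreasing from the first iteration on, and its gradient tends to zero. This holds for all $0<\eta<1/L$, a range that contains the original one. Boundedness of the weights remains a hypothesis, as it is in [4].
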